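# False Limits of the Feasible Direction Algorithm for Second-Order Cone Programs, and How to Exclude Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible direction interior point algorithm for second-order cone programs of Canelas, Carrasco and López (2014) accumulates only at stationary points, whose multipliers may lie outside the cone. We show that it can miss the solution of nondegenerate linear problems. For every value of its parameters there is a linear problem in two variables on which, from an open set of starting points, it converges to a non-optimal point under all admissible updates of the matrices and multipliers. With the recommended multiplier update and sufficiently wide multiplier bounds, a second failure occurs at the vertex of the cone. This one survives damping of the steps and the sign safeguard of nonlinear programming. With the same update, the error at an optimal vertex can decay like $k^{-p}$ for any prescribed $p>1$. We then give two changes that leave the linear systems intact. Under the original compactness and nondegeneracy assumptions, they make the whole sequence converge to a Karush–Kuhn–Tucker point whenever the data are analytic. Neither change suffices alone.

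**Keywords:** Feasible direction, second-order cone programming, interior point algorithm, failure of convergence, Łojasiewicz inequality.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g^j(x)\in\mathcal K^{m_j},\quad j=1,\dots,J, \tag{NSOCP}$$

where $f$ and the $g^j$ are smooth, $\mathcal K^1=\mathbb R_+$, and $\mathcal K^m=\{(z_0,\bar z)\in\mathbb R\times\mathbb R^{m-1}:\|\bar z\|\le z_0\}$ for $m\ge2$. The problem is called *linear* when $f$ and the $g^j$ are affine.

Feasible direction interior point algorithms (FDIPA) produce strictly feasible points with decreasing cost, and factorize one matrix per iteration. For nonlinear programming they were developed by Panier, Tits and Herskovits [13] and Herskovits [6]; see also [4]. Their analysis has two stages. One first shows that accumulation points are stationary, and then that the multipliers have the correct sign. For the second stage, the line search of [6] forbids a constraint with a negative multiplier estimate to move towards its bound. We call this the *sign safeguard*.

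The approach was carried over to semidefinite constraints in [3], and to (NSOCP) by Canelas, Carrasco and López [5]. The algorithm of [5], FDIPA-NSOCP, keeps the multipliers in the Jordan frames of the constraint values and has no sign safeguard. Its convergence theorem [5, Theorem 3.11] completes the first stage only. The reported experiments reach optimal values, but the theorem does not say whether the method solves even a linear problem. Feasible methods with Karush–Kuhn–Tucker (KKT) guarantees for conic constraints do exist, for instance the moving balls method of [15], but they use different subproblems.

In this paper we settle the second stage for FDIPA-NSOCP, as stated in the preprint [5]. All our examples satisfy the assumptions made there, and none contradicts its theorem.

1. *No admissible update makes the algorithm correct.* Consider one sufficiently curved ellipsoidal constraint, any number of linear inequalities, and an objective multiplied by a small constant. Then the iterates cannot leave a layer along the ellipsoid (Theorem 3.1). For every choice of parameters, this gives a linear counterexample in two variables (Corollary 3.2).

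2. *The sign safeguard and shorter steps do not repair the recommended update.* On a linear problem, the iterates can converge to a non-optimal vertex without any backtracking, while the multiplier looks positive in each frame visited. This holds for every initial step length $\bar t\in(0,1]$ such that the multiplier bounds satisfy $\bar t c^S\ge8c^I$ (Theorem 3.3). With the parameter values of [5], it also happens on a well-scaled projection problem (Proposition 3.4).

3. *Convergence to a solution can be sublinear.* With the recommended update, minimizing a linear function over $\mathcal K^3$ to accuracy $\epsilon$ can take a number of iterations of order $\epsilon^{-(1-2\gamma)}$, for any $\gamma\in(0,1/2)$ compatible with the multiplier bounds (Theorem 4.1). Path-following methods need $O(\log(1/\epsilon))$ iterations [10].

4. *Two changes exclude false limits.* With an extra line search test and a restriction on the multiplier update, the limit of every convergent run is a KKT point. For analytic data, convex or not, every run converges (Theorem 5.1).

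The closest earlier counterexamples concern affine scaling: those of Mascarenhas [9] for linear programming, and of Muramatsu [11] and Muramatsu and Vanderbei [12] for semidefinite programming. From [9] we borrow the idea of seeking a symmetric zigzag in rescaled variables. Those methods lack the deflection towards the interior that characterizes FDIPA, so their examples do not apply here. The example of Wächter and Biegler [14] concerns infeasible methods.

Section 2 recalls the algorithm and proves some uniform estimates. Sections 3 and 4 contain the negative results, and Section 5 the convergence theorem. Section 6 discusses the scope of the results.

## 2 Preliminaries

We write $g=(g^1,\dots,g^J)$, $\mathcal K=\mathcal K^{m_1}\times\dots\times\mathcal K^{m_J}$ and $\Omega=g^{-1}(\mathcal K)$. The Jacobian of $g$ is $\nabla g$. For vectors, $z\succeq0$ and $z\succ0$ mean that $z$ lies in the relevant cone and in its interior, respectively. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. We often omit the iteration index and mark the next iterate with $+$.

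### 2.1 Algebra preliminaries

We refer to [2] for the following notions. On $\mathbb R^m$, $m\ge2$, the Jordan product is
$$z\circ w=\operatorname{Arw}(z)w=(\langle z,w\rangle,\ z_0\bar w+w_0\bar z),$$
with unit $e=(1,0)$. We set $\det z=z_0^2-\|\bar z\|^2$. For $m=1$ the product is the usual one, and on $\mathcal K$ all operations act blockwise.

If $\bar z\ne0$, the *frame* of $z$ consists of $u_{1,2}=\frac12(1,\mp\bar z/\|\bar z\|)$. If $\bar z=0$, any unit vector replaces $\bar z/\|\bar z\|$. The symmetric matrix $\operatorname{Arw}(z)$ has the eigenvalues $\lambda_{1,2}(z)=z_0\mp\|\bar z\|$ on $u_{1,2}$, and the eigenvalue $z_0$ on their orthogonal complement. Two vectors *commute* if their arrow matrices do.

Given $z$, we split a vector $c$ as $c_\parallel+c_\perp$, where $c_\parallel=\sum_i2\langle c,u_i\rangle u_i$. The numbers $2\langle c,u_i\rangle$ are the *frame coordinates* of $c$.

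**Proposition 2.1.** *Let $m\ge2$, $z,w,c\in\mathbb R^m$ and $t,\rho\in\mathbb R$.*

(a) *If $c_\parallel\succ0$, then $\operatorname{Arw}(c_\parallel)^{-1}c=e+c_\perp/c_0$ and $z\circ(e+c_\perp/c_0)=z+(z_0/c_0)c_\perp$.*

(b) *If $h=\rho e-z\circ w$, then $\det(z+th)=(1-2tw_0)\det z+2t\rho z_0+t^2\det h$.*

(c) *The map $\exp(-t\operatorname{Arw}(w))$ sends $\mathcal K^m$ onto itself and multiplies $\det$ by $\exp(-2tw_0)$.*

*Proof.* Part (a) follows from $c_\parallel\circ c_\perp=c_0c_\perp$ and $z\circ c_\perp=z_0c_\perp$. In (b), the coefficient of $t$ is $2\langle(z_0,-\bar z),h\rangle$, and $(z_0,-\bar z)\circ z=(\det z)e$. The map in (c) is $\exp(-tw_0)$ times a hyperbolic rotation in the plane spanned by $e$ and $(0,\bar w)$. □

Several examples use the cost vector $c=c_0(1,-\gamma,0,\dots,0)\in\mathbb R^m$, with $m\ge3$. Write $z=(z_0,z_1,z')$ with $z'\ne0$, and let $\alpha$ be the angle between $\bar z$ and the first axis of $\mathbb R^{m-1}$. The frame coordinates of $c$ are then $c_0(1\pm\gamma\cos\alpha)$, and

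$$-\frac{c_\perp}{c_0}=\gamma\Big(0,\ \sin^2\alpha,\ -\sin\alpha\cos\alpha\,\frac{z'}{\|z'\|}\Big),\qquad \frac{\|c_\perp\|}{c_0}=\gamma\sin\alpha. \tag{2.1}$$

### 2.2 The algorithm FDIPA-NSOCP

**Definition 2.1.** *A point $x\in\Omega$ is stationary if some $y$ satisfies $\nabla f(x)=\nabla g(x)^\top y$ and $g(x)\circ y=0$. It is a KKT point if, in addition, $y\in\mathcal K$.*

This is the form of stationarity that the proof in [5] delivers. The following assumptions are in force throughout.

**Assumption 2.1.** *For some $a$, the set $\Omega_a=\{x\in\Omega:f(x)\le a\}$ is compact with nonempty interior, and $g\succ0$ on that interior.*

**Assumption 2.2.** *The maps $\nabla f$ and $\nabla g$ are Lipschitz continuous.*

**Assumption 2.3.** *(Nondegeneracy) If $x\in\Omega_a$, $\nabla g(x)^\top q=0$ and $g(x)\circ q=0$, then $q=0$.*

These are Assumptions 3.1–3.4 of [5]. The last is written in dual form: the kernel of $\operatorname{Arw}(g(x))$ is the orthogonal complement of the lineality space of the tangent cone to $\mathcal K$ at $g(x)$.

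The *parameters* of the algorithm are $\xi,\eta,\nu\in(0,1)$, $\varphi>0$, $0<\sigma_1\le\sigma_2$ and $0<c^I\le c^S$. A pair $(B,y)$ is *admissible* at $x$ if $B$ is symmetric with spectrum in $[\sigma_1,\sigma_2]$, $c^Ie\preceq y\preceq c^Se$, and $y$ commutes with $g(x)$.

**Algorithm FDIPA-NSOCP.** Start from $x^0\in\operatorname{int}\Omega_a$ and repeat the following steps.

**Step 1.** Choose a pair $(B,y)$ admissible at $x$, and solve
$$M\begin{pmatrix}d_a&d_b\\y_a&y_b\end{pmatrix}=\begin{pmatrix}-\nabla f(x)&0\\0&y\end{pmatrix},\qquad M=\begin{pmatrix}B&-\nabla g(x)^\top\\ \operatorname{Arw}(y)\nabla g(x)&\operatorname{Arw}(g(x))\end{pmatrix}.$$
Stop if $d_a=0$. Otherwise put $D=-\langle\nabla f(x),d_a\rangle$ and
$$\rho=\min\Big\{\varphi\|d_a\|^2,\ \frac{(1-\xi)D}{\langle\nabla f(x),d_b\rangle}\Big\}, \tag{2.2}$$
where the second term is omitted unless its denominator is positive. Set $d=d_a+\rho d_b$ and $\hat y=y_a+\rho y_b$.

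**Step 2.** Take the first $t$ in $\bar t,\bar t\nu,\bar t\nu^2,\dots$ for which
$$g(x+td)\succ0,\qquad f(x+td)\le f(x)+\eta t\langle\nabla f(x),d\rangle.$$

**Step 3.** Set $x^+=x+td$.

As in [5], $\bar t=1$ unless stated otherwise. If the algorithm stops, then $y_a=0$ and $\nabla f(x)=0$.

The update recommended in [5, Section 4.1] will be called the *projection rule*. From an estimate $p$ of the multiplier and the frame of $g^j(x)$, it computes
$$y^j=\sum_{i=1}^2\operatorname{clip}(2\langle p^j,u_i\rangle)\,u_i,\qquad\operatorname{clip}(s)=\max\{c^I,\min\{c^S,s\}\},$$
with $y^j=\operatorname{clip}(p^j)$ if $m_j=1$. The next estimate is $p^+=y_a$. Under this rule the initial data are a pair $(x^0,p^0)$.

Put $w=\operatorname{Arw}(y)^{-1}\hat y$. Since $y$ and $g(x)$ commute, the second block row of the systems gives

$$\nabla g(x)d_a=-g(x)\circ\big(\operatorname{Arw}(y)^{-1}y_a\big),\qquad \nabla g(x)d=\rho e-g(x)\circ w. \tag{2.3}$$

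We can now state the two changes. Neither is used unless it is mentioned.

**(S)** In Step 2, require also, for each $j$ with $\hat y^j\notin\mathcal K^{m_j}$, that
$$g^j(x+td)\ge g^j(x)\ \text{ if }m_j=1,\qquad g^j(x+td)\succeq\exp(-t\operatorname{Arw}(w^j))\,g^j(x)\ \text{ if }m_j\ge2.$$

**(U)** If $y_a^j\notin\mathcal K^{m_j}$, take $y^j$ to be a multiple of $e$ in the next iteration.

For scalar constraints, (S) is the sign safeguard of [6]. Condition (U) only selects among the admissible updates.

### 2.3 Uniform estimates

Define the stationarity residual
$$r(x)=\min_q\big(\|\nabla f(x)-\nabla g(x)^\top q\|+\|g(x)\circ q\|\big).$$
The next two lemmas are quantitative versions of arguments in [5, 6].

**Lemma 2.2.** *The following hold uniformly over $x\in\Omega_a$ and admissible $(B,y)$.*

(a) *$M^{-1}$ is bounded, and for every $q$,*
$$\|d_a\|+\|y_a-q\|\le C\big(\|\nabla f(x)-\nabla g(x)^\top q\|+\|g(x)\circ q\|\big). \tag{2.4}$$

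(b) *$r$ is Lipschitz on $\Omega_a$, and $C^{-1}r(x)\le\|d_a\|\le Cr(x)$.*

(c) *$D\ge\sigma_1\|d_a\|^2+\langle y_a,\operatorname{Arw}(g(x))y_a\rangle/c^S$ and $\langle\nabla f(x),d\rangle\le-\xi D$. Moreover, $C^{-1}\|d_a\|^2\le\rho\le\varphi\|d_a\|^2$.*

*Proof.* By commutation, the matrix $W=\operatorname{Arw}(y)^{-1}\operatorname{Arw}(g(x))$ is symmetric and dominates the positive semidefinite matrix $\operatorname{Arw}(g(x))/c^S$. If $M(h,q)=0$, then $\langle h,Bh\rangle+\langle q,Wq\rangle=0$. Hence $h=0$, and Assumption 2.3 gives $q=0$. The admissible triples $(x,B,y)$ form a compact set, so $M^{-1}$ is bounded. Applying $M$ to $(d_a,y_a-q)$ gives (2.4).

By (2.4), the minimum defining $r$ is attained in a bounded set independent of $x$. Thus $r$ is Lipschitz, and $\|d_a\|\le Cr(x)$. The choice $q=y_a$ gives $r(x)\le C\|d_a\|$.

Finally, $D=\langle d_a,Bd_a\rangle+\langle y_a,Wy_a\rangle$. The remaining claims follow from (2.2) and the boundedness of $d_b$. □

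**Lemma 2.3.** *With or without (S), Step 2 terminates. On every infinite run, $d_a^k\to0$. Consequently $r(x^k)\to0$, and the accumulation points form a connected set of stationary points.*

*Proof.* By (2.3), uniformly for $t\in(0,1]$,
$$g(x+td)=\exp(-t\operatorname{Arw}(w))\,g(x)+t\rho e+O(t^2).$$
In a scalar block with $\hat y^j<0$ we have $\exp(-tw^j)\ge1$. By Proposition 2.1(c) and Lemma 2.2(c), there is therefore $c_1>0$ such that strict feasibility, (S) and the Armijo condition all hold for $t\le\min\{1,c_1\|d_a\|^2\}$.

Each iteration thus lowers $f$ by at least $\eta\xi\sigma_1\|d_a\|^2\min\{\bar t,\nu c_1\|d_a\|^2\}$, so $d_a^k\to0$. The sequence $\{x^k\}$ is bounded and its increments tend to zero, so its set of accumulation points is connected. □

## 3 Convergence to non-optimal points

### 3.1 Trapping by a curved constraint

The deflection adds at most $\varphi\|d_a\|^2$ to the slack of a constraint, whereas a straight step along a curved boundary uses up slack of the same order. If the loss exceeds the gain, the constraint may never be released.

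**Theorem 3.1.** *Fix any parameters. Suppose that $g^1(x)=(b,Ax+h)$, where $b>0$ and $A^\top A-2\varphi bI$ is positive definite, and that the other constraints are scalar and affine. Let $r$ be the residual for the objective $f$. There are $\Lambda,\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$, the set*
$$N_\kappa=\{x\in\Omega_a:\ g(x)\succ0,\ \det g^1(x)<\Lambda\kappa^2r(x)^2\}$$
*is invariant under FDIPA-NSOCP applied to the objective $\kappa f$, for all admissible choices of $(B,y)$. A run started in $N_\kappa$ is infinite, and all its accumulation points satisfy $\|Ax+h\|=b$.*

*Proof.* All constants below are independent of $\kappa\in(0,1]$ and of $\Lambda$. Replacing $f$ by $\kappa f$ leaves $M$, $d_b$ and $y_b$ unchanged and multiplies $(d_a,y_a)$ by $\kappa$. Lemma 2.2 gives
$$\|d_a\|\asymp\kappa r(x),\qquad\|d-d_a\|\le C\kappa\|d_a\|,\qquad\|w\|\le C\kappa,\qquad r(x^+)\ge(1-C\kappa)r(x). \tag{3.1}$$

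For small $\kappa$, only the first constraint can cause backtracking. Indeed, by (2.3) the other constraints satisfy $g^j(x+td)=(1-tw^j)g^j(x)+t\rho>0$ for $t\in(0,1]$. Also,
$$\kappa f(x+td)-\kappa f(x)-\eta t\langle\kappa\nabla f(x),d\rangle\le t\|d_a\|^2\big(C\kappa-(1-\eta)\xi\sigma_1\big)\le0.$$

Let $\Delta=\det g^1$, so that $g^1\succ0$ exactly when $\Delta>0$. By (2.3) and Proposition 2.1(b),
$$\Delta(x+td)=(1-2tw^1_0)\Delta(x)+2tb\rho-t^2\|Ad\|^2. \tag{3.2}$$
Take $x\in N_\kappa$. We distinguish two cases.

*The unit step is rejected.* Then $\Delta(x+d)\le0$, so (3.2) gives $\Delta(x)\le2\|Ad\|^2$ for small $\kappa$. Hence
$$\Delta(x^+)\le2\Delta(x)+2b\rho\le C_1\kappa^2r(x)^2.$$
We fix $\Lambda=2C_1$. By (3.1), $x^+\in N_\kappa$ for small $\kappa$.

*The unit step is accepted.* We have $\rho\le\varphi\|d_a\|^2$. The hypothesis on $A$ and (3.1) therefore give $2b\rho-\|Ad\|^2\le-c_2\kappa^2r(x)^2$ for small $\kappa$, with $c_2>0$. Thus, after decreasing $\kappa_0$ once more,
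$$\Delta(x^+)\le\big((1+C\kappa)\Lambda-c_2\big)\kappa^2r(x)^2<\Lambda\kappa^2r(x^+)^2.$$

This proves invariance. Since $r>0$ on $N_\kappa$, the algorithm does not stop. Lemma 2.3 gives $r(x^k)\to0$, and hence $\Delta(x^k)\to0$. □

In particular, such a run fails whenever the ellipsoidal constraint is inactive at all solutions. The next example also shows that the constant $2\varphi b$ cannot be lowered.

**Corollary 3.2.** *Fix any parameters and consider, for $\kappa,b>0$, the linear problem*
$$\min\ \kappa(x_1+x_2)\quad\text{s.t.}\quad(b,x_1,x_2)\in\mathcal K^3,\quad x_1\ge0,\quad x_2\ge0, \tag{3.3}$$
*whose unique solution is the origin.*

(a) *If $2\varphi b<1$ and $\kappa$ is small enough, there is a nonempty open set of starting points from which every run converges to $(b,0)$ or $(0,b)$, whatever admissible pairs are used.*

(b) *If $2\varphi b>1$, every run converges to the origin.*

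*Proof.* Take $\Omega_a=\Omega$. At each feasible point the normals of the active constraints are linearly independent, so Assumptions 2.1–2.3 hold. The stationary points are the origin, the two ends of the arc and its midpoint. The midpoint is the unique maximizer of the cost. By Lemma 2.3 and descent, every run converges to one of the other three points.

(a) The set $N_\kappa$ is open. It is nonempty because $r>0$ at all but three points of the arc. Theorem 3.1 applies.

(b) By symmetry it suffices to exclude the limit $x^*=(b,0)$. Its multiplier has the blocks $-\kappa(1,-1,0)$, $0$ and $\kappa$. If $x^k\to x^*$, then $y_a$ and $\hat y$ tend to this multiplier by (2.4). Lemma 2.2 then gives, near $x^*$,
$$D\ge C^{-1}(b-\|x\|+x_2),\qquad \|d_a\|\le C\|x-x^*\|\le C'(b-\|x\|+x_2).$$
Hence $\rho=\varphi\|d_a\|^2$ eventually, and so $2b\rho\ge\|d\|^2$ eventually.

Write $y^1=\mu_1u_1+\mu_2u_2$ in the frame of $g^1(x)$, with $\mu_i\in[c^I,c^S]$. Then $w_0^1=\sum_i\langle\hat y^1,u_i\rangle/\mu_i$. The two inner products tend to $-\kappa$ and $0$, so $w^1_0<0$ eventually. By (3.2), the positive sequence $\Delta(x^k)$ is eventually nondecreasing, which contradicts $\Delta(x^*)=0$. □

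### 3.2 Oscillation at the vertex

The second failure has a different cause. The projection rule sees a multiplier only through its frame coordinates, and both can be positive when the multiplier is outside the cone. We show that the iterates can alternate forever between frames in which this happens.

For $m\ge3$, $c=c_0(1,-\gamma,0,\dots,0)$, $c_0>0$, $\gamma>1$ and $\kappa\in(0,1)$, consider the linear problem in $x=(z,v)$

$$\min\ \langle c,z\rangle+\kappa c^Iv\quad\text{s.t.}\quad z\in\mathcal K^m,\quad v\ge0,\quad1-z_0-v\ge0. \tag{3.4}$$

Its feasible set is compact, and we take $\Omega_a=\Omega$. The unique solution is $z=(1,1,0,\dots,0)$, $v=0$, with value $c_0(1-\gamma)<0$.

If $\nabla g^\top q=0$, then $q=q^3(e,1,1)$, and $g(x)\circ q=0$ forces $q^3=0$. So Assumptions 2.1–2.3 hold. The origin is stationary, with multiplier $y^*=(c,\kappa c^I,0)\notin\mathcal K$.

**Theorem 3.3.** *Fix $m\ge3$, any parameters and $\bar t\in(0,1]$ such that $\bar tc^S\ge8c^I$. There are $c_0,\gamma,\kappa$ and a nonempty open set of initial data $(x^0,p^0)$ for (3.4) with the following property. For all admissible matrices $B^k$, with or without (S), FDIPA-NSOCP with the projection rule accepts the step $\bar t$ at every iteration and converges to the non-optimal point $0$. Both frame coordinates of $\hat y^1$ are positive at every iteration.*

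By the last assertion, a sign safeguard applied to the individual spectral values of $z$ would never be triggered.

*Proof.* Write $t=\bar t$.

*Step 1: choice of the data.* Define
$$\theta=(1-t\kappa)^2,\qquad\beta=\frac{1-t}{\theta},\qquad\alpha_*=\tfrac12\arccos\beta,\qquad s=\frac{t\gamma}{2\theta\cos\alpha_*},\qquad\omega=\gamma\sin\alpha_*.$$
We require
$$\beta<1,\qquad s<1,\qquad\gamma\cos\alpha_*<1,\qquad\frac{1+\gamma\cos\alpha_*}{1-\gamma\cos\alpha_*}<\frac{c^S}{c^I}, \tag{3.5}$$
and, with $E=\exp(-t)$,
$$\theta-E\cosh t\omega>\big[(E-1+t)^2s^2+(t\omega-E\sinh t\omega)^2\big]^{1/2}. \tag{3.6}$$

By continuity, it suffices to check these inequalities at $\kappa=0$, $\gamma=1$. There
$$\beta=1-t,\qquad\omega^2=\sin^2\alpha_*=\frac t2,\qquad s^2=\frac{t^2}{2(2-t)}\le\frac12.$$
The quotient in (3.5) equals $(1+\cos\alpha_*)^2/\sin^2\alpha_*<8/t$, so (3.5) holds.

For (3.6), use $\cosh t\omega\le\exp(t^2\omega^2/2)\le\exp(t/4)$. The left side is then at least
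$$1-\exp(-3t/4)\ge t\big(1-\exp(-3/4)\big)>0.52\,t.$$
Also $0\le E-1+t\le t\exp(-1)$ and $0\le t\omega-E\sinh t\omega\le t\omega(1-\exp(-1))$. The right side is therefore at most
$$t\big[\tfrac12\exp(-2)+\tfrac12(1-\exp(-1))^2\big]^{1/2}<0.52\,t.$$

Fix $\kappa\in(0,1)$ and $\gamma>1$ satisfying (3.5) and (3.6). Then fix $c_0$ such that $c_0(1\pm\gamma\cos\alpha_*)\in(c^I,c^S)$.

*Step 2: rescaled variables.* Put
$$\zeta=\frac{z}{\varphi\kappa^2v^2},\qquad\zeta_*=\frac{t}{\theta-1+t},\qquad\ell=\frac{t\gamma\zeta_*}{\theta},\qquad P=(Z,X,Y)=\Big(\frac{\zeta_0}{\zeta_*},\frac{\zeta_1}{\ell},\frac{\|\zeta'\|}{\ell}\Big).$$
The angle $\alpha$ of (2.1) is the polar angle of $(X,Y)$. Let $P_*=(1,\frac12,\frac12\tan\alpha_*)$. At $P_*$ we have $\alpha=\alpha_*$ and $\|\bar z\|/z_0=s<1$. So, for $P$ in a small compact neighbourhood of $P_*$, we have $z\succ0$, and the frame coordinates of $c$ stay in a compact subset of $(c^I,c^S)$.

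Suppose that $P$ lies in this neighbourhood and that $\varepsilon=v+\|p-y^*\|$ is small, with $v>0$. The estimates below are uniform in $P$ and $B$. We have $z=O(v^2)$. The projection rule gives $y^1=c_\parallel+O(\varepsilon)$ and $y^2=c^I$, and (2.4) gives $y_a=y^*+O(v)$. By (2.3),
$$d_a=(0,-\kappa v)+O(v^2),\qquad D=\kappa^2c^Iv+O(v^2).$$
Since $d_b$ is bounded, the minimum in (2.2) is attained by its first term. Thus $\rho=\varphi\kappa^2v^2(1+O(v))$ and $\hat y=y^*+O(v)$. In particular, the frame coordinates of $\hat y^1$ are positive.

Proposition 2.1(a) gives $w^1=e+c_\perp/c_0+O(\varepsilon)$. By (2.3), the trial point $x+td$ is given by
$$\begin{aligned}v^+&=(1-t\kappa+O(v))\,v,\\ z^+&=(1-t)z-t\frac{z_0}{c_0}c_\perp+t\varphi\kappa^2v^2e+O(\varepsilon v^2).\end{aligned} \tag{3.7}$$
Dividing by $\varphi\kappa^2(v^+)^2$ and using (2.1), we obtain $P^+=T(P)+O(\varepsilon)$, where
$$T(Z,X,Y)=\big(\beta Z+1-\beta,\ \ \beta X+Z\sin^2\alpha,\ \ Z\sin\alpha\cos\alpha-\beta Y\big).$$
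The last entry is $|\beta Y-Z\sin\alpha\cos\alpha|$, since the expression inside the absolute value is negative near $P_*$. So $z'$ essentially reverses direction at each step. From $\cos2\alpha_*=\beta$ we get $T(P_*)=P_*$.

*Step 3: stability.* We claim that near $P_*$ there is a Lipschitz function $V$ such that
$$V(P)\asymp\|P-P_*\|,\qquad V(T(P))\le V(P).$$

Suppose first that $t<1$, so that $0<\beta<1$. The Jacobian of $T$ at $P_*$ is block triangular, with the eigenvalue $\beta$ for $Z$. At $P_*$ we have $d\alpha=(1+\beta)(dY-\tan\alpha_*\,dX)$, so the block for $(X,Y)$ is
$$\begin{pmatrix}\beta^2+\beta-1&(1+\beta)\sin2\alpha_*\\-\beta(1+\beta)\tan\alpha_*&\beta^2\end{pmatrix}.$$
Its determinant is $\beta<1$. Its trace is $(2\beta-1)(1+\beta)$, which is smaller than $1+\beta$ in absolute value. Both eigenvalues therefore lie in the open unit disc. We take for $V$ the distance to $P_*$ in a norm for which $T$ is a local contraction.

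If $t=1$, then $\beta=0$ and $\alpha_*=\pi/4$. With $R=(X^2+Y^2)^{1/2}$, the map $T$ reads $(Z,R,\alpha)\mapsto(1,Z\sin\alpha,\pi/2-\alpha)$. We take
$$V=\max\big\{|Z-1|,\ |\alpha-\pi/4|,\ \tfrac12|R-1/\sqrt2|\big\}.$$

*Step 4: the step is accepted.* The trial point is strictly feasible, because $P^+$ is close to $P_*$ and $v^+$ is small and positive. The Armijo condition holds because $f$ is linear. The scalar constraints are affine, so they pass (S) by (2.3).

For the cone, evaluate $\big(z^+-\exp(-t\operatorname{Arw}(w^1))z\big)/z_0$ at $P=P_*$, omitting the $O(\varepsilon)$ terms. Its coordinates along the orthonormal vectors $e$, $(0,\bar z/\|\bar z\|)$ and $c_\perp/\|c_\perp\|$ are
$$\theta-E\cosh t\omega,\qquad(1-t-E)s,\qquad E\sinh t\omega-t\omega,$$
and it has no other components. By (3.6) this vector is interior to $\mathcal K^m$. Hence (S) holds for $P$ near $P_*$ and small $\varepsilon$.

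*Step 5: induction.* As long as $V(P^k)$ and $\varepsilon^k$ stay below a fixed threshold, we have shown that
$$V(P^{k+1})\le V(P^k)+C\varepsilon^k,\qquad v^{k+1}\le(1-t\kappa/2)v^k,\qquad\varepsilon^{k+1}\le Cv^k.$$
The last inequality uses $p^{k+1}=y_a^k$. The partial sums of $\varepsilon^k$ are thus at most $C'\varepsilon^0$. If $V(P^0)$ and $\varepsilon^0$ are small enough, the threshold is never reached. These conditions define a nonempty open set of initial data, and on it $x^k\to0$. □

In (3.4) the small cost of $v$ makes $\rho$ decay slowly, independently of $B$. When $B=I$, a mildly curved objective has the same effect.

**Proposition 3.4.** *Use the projection rule, $B^k=I$, and the values $\varphi=1$, $\xi=\nu=0.7$, $\eta=0.5$, $c^I=10^{-9}$, $c^S=10^9$ of [5, Section 4.2]. For the problem*
$$\min\ \tfrac1{100}\|x-(-3,4,0,0)\|^2\quad\text{s.t.}\quad x=(z,v)\in\mathcal K^3\times\mathbb R,$$
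*there is a nonempty open set of initial data from which FDIPA-NSOCP takes only unit steps and converges to $0$. The solution is $(\frac12,\frac12,0,0)$.*

*Proof.* Here $g(x)=z$, and Assumptions 2.1–2.3 hold with $a=1$. We have $\nabla f(x)=(c,0)+\kappa x$, with $\kappa=0.02$, $c_0=0.06$ and $\gamma=4/3$. For $t=1$ we get $\theta=0.9604$ and $\alpha_*=\pi/4$, so that
$$s=\frac{\gamma}{\sqrt2\,\theta}<0.99,\qquad\gamma\cos\alpha_*<0.95.$$
The frame coordinates of $c$ at $P_*$ lie in $(0.003,0.12)$.

Repeat Step 2 of the preceding proof with $y^*=c$. Again $y_a=c+O(v)$ and $d_a=(0,-\kappa v)+O(v^2)$, the last component now coming from $B=I$. Moreover $d_b=(e,0)+O(v^2)$, so $\langle\nabla f(x),d_b\rangle=0.06+O(v)<1-\xi$. Since $D\ge\|d_a\|^2$, we get $\rho=\|d_a\|^2$, and (3.7) follows.

The unit step satisfies the Armijo condition, because $\frac\kappa2\|d\|^2\le(1-\eta)\xi\|d_a\|^2$ for small $v$. Strict feasibility, stability and the induction are as before. □

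## 4 Sublinear convergence at an optimal vertex

We now take $\gamma<1$, so that the vertex is the unique solution and its multiplier is interior to the cone. The term $c_\perp$ still turns the iterates. Near the boundary this forces short steps, and the deflection is too weak to restore long ones.

**Theorem 4.1.** *Fix $m\ge3$ and any parameters. Let $c=c_0(1,-\gamma,0,\dots,0)$, with $0<\gamma<1/2$ and $c_0(1\pm\gamma)\in(c^I,c^S)$. For the problem*
$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad x\in\mathcal K^m,$$
*whose optimal value is $0$, there is a nonempty open set of initial data from which FDIPA-NSOCP, with the projection rule and any admissible matrices $B^k$, satisfies*
$$\langle c,x^k\rangle\asymp k^{-1/(1-2\gamma)}\qquad(k\to\infty).$$

*Proof.* Assumptions 2.1–2.3 hold with $a=1$. By (2.4), $\|y_a-c\|\le C_0x_0$ for some constant $C_0$. For $x=(x_0,x_1,x')\succ0$ with $x'\ne0$, put
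$$Y=\frac{\|x'\|}{x_0},\qquad h=\frac{x_0}{Y^2},\qquad\delta=\frac{\det x}{x_0^2}.$$
For $\Lambda\ge1$ and $\varepsilon>0$, let $U$ be the set of pairs $(x,p)$ such that
$$x\succ0,\quad x_1>0,\quad0<Y<\varepsilon,\quad h<\varepsilon,\quad\delta<\Lambda x_0h,\quad\|p-c\|<3C_0x_0.$$
This set is open and nonempty. We show that it is invariant for suitable $\Lambda$ and $\varepsilon$. Until $\Lambda$ is fixed, we assume that $\Lambda\varepsilon$ is small, and constants do not depend on $\Lambda$ or $\varepsilon$.

On $U$ no clipping occurs. Proposition 2.1(a), (2.3) and Lemma 2.2(c) give $\|d_a\|\asymp x_0$, $\rho\asymp x_0^2$ and
$$d=-x-\frac{x_0}{c_0}c_\perp+O(x_0^2). \tag{4.1}$$
Note that $\sin\alpha=Y/\sqrt{1-\delta}$, $x_0=hY^2$ and $\delta<\Lambda\varepsilon x_0$. By Proposition 2.1(b),
$$\frac{\det(x+td)}{x_0^2}=\delta+a_1t-a_2t^2,$$
where
$$a_1=\frac{2\rho}{x_0}-2w_0\delta\asymp x_0,\qquad a_2=\gamma^2\sin^2\alpha-\delta+O(x_0)\asymp Y^2.$$

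The ray $x+td$ leaves the interior of the cone at the positive root $t_*$ of this polynomial. Since $a_1/a_2\le t_*\le a_1/a_2+\sqrt{\delta/a_2}$, we have
$$C^{-1}h\le t_*\le C\sqrt\Lambda\,h<1.$$
The Armijo condition always holds, so the accepted step is $t=\tau t_*$ with $\tau\in[\nu,1)$. Using $a_2t_*^2=\delta+a_1t_*$, we find
$$\frac{\det x^+}{x_0^2}=(1-\tau^2)\delta+\tau(1-\tau)a_1t_*\le\big((1-\nu^2)\Lambda+C\sqrt\Lambda\big)x_0h. \tag{4.2}$$
Fix $\Lambda$ so large that the right side is at most $(1-\nu^2/2)\Lambda x_0h$. From now on constants may depend on $\Lambda$, and $t\asymp h$.

By (4.1) and (2.1),
$$x_0^+=x_0\big(1-t+O(tx_0)\big),\qquad\|(x^+)'\|=\|x'\|\Big(1-t-\frac{t\gamma\cos\alpha}{\sqrt{1-\delta}}+O(thY)\Big).$$
Since $x_1>0$, we have $\cos\alpha/\sqrt{1-\delta}=1+O(Y^2)$. Up to errors $O(t(h+Y))$, it follows that
$$\log\frac{x_0^+}{x_0}=-t,\qquad\log\frac{Y^+}{Y}=-\gamma t,\qquad\log\frac{h^+}{h}=-(1-2\gamma)t. \tag{4.3}$$

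For small $\varepsilon$, both $Y$ and $h$ decrease, and $x_1$ stays positive. The quantities $x_0$ and $h$ change by factors $1+O(\varepsilon)$, so (4.2) gives $\delta^+<\Lambda x_0^+h^+$. Finally, $\|p^+-c\|\le C_0x_0<3C_0x_0^+$. Thus $U$ is invariant.

By (4.3), $1/h^{k+1}-1/h^k\asymp t^k/h^k\asymp1$, and hence $h^k\asymp1/k$. Also,
$$t^k(h^k+Y^k)\asymp(h^k-h^{k+1})+(Y^k-Y^{k+1}),$$
so the errors in (4.3) are summable. Therefore $x_0^k\asymp(h^k)^{1/(1-2\gamma)}$. Since $\langle c,x\rangle\asymp x_0$ on $\mathcal K^m\setminus\{0\}$, the result follows. □

If $c^S\ge3c^I$, a suitable $c_0$ exists for each $\gamma\in(0,1/2)$, so every exponent greater than one occurs.

## 5 Convergence to KKT points

We return to the general problem (NSOCP), without any convexity assumption.

**Theorem 5.1.** *Under Assumptions 2.1–2.3, consider an infinite run of FDIPA-NSOCP with (S) and (U), with any parameters and otherwise arbitrary admissible pairs.*

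(a) *If $\{x^k\}$ converges, its limit is a KKT point.*

(b) *If $f$ and $g$ are real analytic near some accumulation point, or if some accumulation point is isolated among the stationary points, then $\{x^k\}$ converges.*

*In particular, on every linear problem satisfying the assumptions, the sequence converges to a solution.*

*Proof.* (a) By Lemma 2.3, the limit $x^*$ is stationary. Let $y^*$ be its multiplier. By (2.4), $y_a^k\to y^*$, and hence $\hat y^k\to y^*$. Suppose that some block of $y^*$ lies outside its cone. We work in that block, omit its index, and write $z^k$ for the value of the constraint at $x^k$. There is $k_0$ such that (S) and (U) are in force in this block for all $k\ge k_0$.

If the block is scalar, $z^k$ is nondecreasing for $k\ge k_0$. Its limit is positive, so complementarity gives $y^*=0$, a contradiction.

Otherwise, $y^k=\mu^ke$ with $\mu^k\in[c^I,c^S]$. Put $s^k=t^k/\mu^k$ and define
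$$\Phi^{k_0}=I,\qquad\Phi^{k+1}=\exp(-s^k\operatorname{Arw}(\hat y^k))\,\Phi^k.$$
These matrices preserve the cone by Proposition 2.1(c). By induction, (S) gives
$$0\preceq\Phi^kz^{k_0}\preceq z^k. \tag{5.1}$$
For all sufficiently small $h$ we have $z^{k_0}\pm h\succeq0$, and so $0\preceq\Phi^k(z^{k_0}\pm h)\preceq2z^k$. The sequence $\{\Phi^k\}$ is therefore bounded.

Suppose that $\sum s^k<\infty$. By Proposition 2.1(c), $\det(\Phi^kz^{k_0})$ stays bounded away from zero. By (5.1), the limit of $z^k$ is then interior to the cone, which again forces $y^*=0$.

Suppose instead that $\sum s^k=\infty$. The matrix $\Phi^k$ is the fundamental matrix, at time $s^{k_0}+\dots+s^{k-1}$, of a system
$$\dot h=(H+E(s))h,\qquad H=-\operatorname{Arw}(y^*),$$
where $E$ is piecewise constant and tends to zero. Since $y^*$ is outside the cone, the symmetric matrix $H$ has a positive eigenvalue. Let $\lambda$ be the smallest positive one, and let $\Pi$ be the orthogonal projector onto the eigenspaces with positive eigenvalues. By taking $k_0$ large we may assume $\|E\|\le\lambda/4$.

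Put $Q(h)=\|\Pi h\|^2-\|h-\Pi h\|^2$. As long as $Q\ge0$,
$$\dot Q\ge2\lambda\|\Pi h\|^2-\tfrac\lambda2\|h\|^2\ge\lambda\|\Pi h\|^2\ge\lambda Q.$$
A solution that starts with $Q>0$ thus grows exponentially, contradicting the boundedness of $\{\Phi^k\}$. This proves (a).

(b) The case of an isolated point follows from Lemma 2.3. For analytic data we combine squared slack variables, as in [8], with the finite length argument of [1].

Let $x^*$ be the accumulation point, and for $x\in\Omega$ let $v(x)\in\mathcal K$ be the square root of $g(x)$. It depends continuously on $x$. For $v\in\mathcal K$, the matrices $\operatorname{Arw}(v)$ and $\operatorname{Arw}(v\circ v)$ share an eigenbasis. Comparing their eigenvalues shows that they have the same kernel and that
$$\|v\circ q\|^2\le\langle q,\operatorname{Arw}(v\circ v)q\rangle\quad\text{for all }q. \tag{5.2}$$

By Assumption 2.3, the map $(x,v)\mapsto g(x)-v\circ v$ therefore has a surjective derivative at $(x^*,v(x^*))$. Near this point its zero set is an analytic manifold. The norm $G$ of the Riemannian gradient of $(x,v)\mapsto f(x)$ on that manifold satisfies
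$$G^2=\min_q\big(\|\nabla f(x)-\nabla g(x)^\top q\|^2+4\|v\circ q\|^2\big).$$
Taking $v=v(x)$ and $q=y_a$, and using (5.2) and Lemma 2.2(c), we obtain $G^2\le CD$.

The Łojasiewicz inequality [7] states that an analytic function $F$ satisfies $|F-F(u)|^\vartheta\le C\|\nabla F\|$ near any given point $u$, for some $\vartheta\in(0,1)$. Apply it in a chart of the manifold, and put $F^k=f(x^k)-f(x^*)$, which is positive and decreases to zero. For $x^k$ in a fixed ball around $x^*$, we get $(F^k)^\vartheta\le C\sqrt{D^k}$.

By Lemma 2.2 and Step 2 of the algorithm,
$$\|x^{k+1}-x^k\|\le Ct^k\sqrt{D^k},\qquad F^k-F^{k+1}\ge\eta\xi t^kD^k.$$
Hence, whenever $x^k$ lies in the ball,
$$\|x^{k+1}-x^k\|\le C\,\frac{F^k-F^{k+1}}{(F^k)^\vartheta}\le\frac{C}{1-\vartheta}\big((F^k)^{1-\vartheta}-(F^{k+1})^{1-\vartheta}\big).$$
Start from an index at which $\|x^k-x^*\|$ and $F^k$ are both small. Summing the last inequality shows that the sequence stays in the ball and has finite length. It therefore converges to $x^*$. □

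**Remark 5.2.** *Neither change can be dropped from Theorem 5.1. Corollary 3.2(a) covers all admissible updates, including those that obey (U). Theorem 3.3 covers the algorithm with (S).*

## 6 Concluding remarks

The stationarity theorem of [5] cannot be strengthened to optimality, even for nondegenerate linear problems. One obstruction comes from the line search along curved boundaries, and another from projecting the multiplier onto the frame of the constraint. Once both are removed, every convergent run ends at a KKT point, and analytic data guarantee convergence.

The results have some limits. Problems (3.3) and (3.4) are scaled according to the parameters, so they are badly scaled when $c^I$ is very small; the problem in Proposition 3.4 is not. We have shown that the sets of bad initial data are open, but have not estimated their size. Theorem 5.1 retains the nondegeneracy assumption and gives no rate. Indeed, (S) and (U) are inactive along the runs of Theorem 4.1, so removing that slowdown would require a further change.
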